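# Integer Programs with Few Global Variables and Constraints: Exact Optimization in Polylogarithmic Time per Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer linear program (ILP) has *fracture number* at most $k$ if deleting at most $k$ variables and constraints breaks it into components of size at most $k$. Dvořák, Eiben, Ganian, Knop and Ordyniak mapped the complexity of ILP under this parameter, and the case they left open was shown to be fixed-parameter tractable in 2026. All of these algorithms take time at least linear in the number of components. We show that, once the components are suitably stored, polylogarithmic time suffices.

First, we give a deterministic data structure that maintains an exact optimal solution while entries of the matrix, right-hand side, bounds and objective are changed. For $N$ variables and constraints and matrix entries bounded by $\Delta$, an update costs $f(k,\Delta)\cdot(\log N)^{O(k)}$ arithmetic operations in the worst case. If only constraints have to be deleted, $f$ is polynomial in $\Delta$ for fixed $k$. Second, we obtain a fixed-parameter algorithm for succinctly described programs with exponentially many distinct components. Finally, we show that the dynamic result does not extend from fracture number to primal or dual treedepth unless the OMv conjecture fails.

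## 1 Introduction

Many integer programs in planning, scheduling and stochastic optimization consist of a large number of small subproblems, tied together by a few shared variables and constraints. Dvořák, Eiben, Ganian, Knop and Ordyniak [7] measured this structure by the *fracture number*, and called the shared part a *backdoor*. With the largest coefficient as a second parameter, they proved that ILP is fixed-parameter tractable (FPT) for backdoors consisting only of variables or only of constraints, and in XP for mixed backdoors. For constraint backdoors they also gave an XP algorithm for unary input.

The mixed case has since been settled. Jansen, Ohnesorge and Wambsganz [18] and, independently, Koutecký, Lassota and Ligthart [20] proved that it is FPT. The latter algorithm is nearly linear in the number of variables.

Linear time is unavoidable if an explicitly listed program is solved once. It need not be if the program is solved again after a customer arrives or a price changes, or if its components are generated by a rule. However, a single change can alter every coordinate of the optimum. Repairing the old solution by short augmenting steps does not work either, since the shortest steps can have entries that grow polynomially with the number of components [3].

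### 1.1 Our Contribution

We show that in every tractable case of [7] the dependence on the size of the program can be made polylogarithmic. Table 1 lists the results, where
$$f_1=(2\Delta)^{k^{O(1)}}\qquad\text{and}\qquad f_2=2^{f_1}.$$

| Setting | Earlier bound (solving from scratch) | This paper |
|---|---|---|
| one update, variable or mixed backdoor | $f_2\cdot N\cdot(\log NU)^{O(1)}$ [20] | $f_2\cdot(\log N)^{O(k)}$ (Thm. 17) |
| one update, constraint backdoor | $f_1\cdot N^{1+o(1)}$ [5] | $f_1\cdot(\log N)^{O(k)}$ (Thm. 17) |
| succinct instance $I$, mixed backdoor | exponential in $\lvert I\rvert$ | $f_2\cdot\lvert I\rvert^{O(1)}$ (Thm. 20) |
| one update, constant treedepth and $\Delta$ | nearly linear [10] | no $O(N^{1/2-\varepsilon})$ under OMv (Thm. 18) |

*Table 1. Here $N$ bounds the number of variables and constraints, and $U$ bounds the numbers outside the matrix. In the third row the components are indexed by lattice points of polytopes of fixed dimension.*

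Our main result is Theorem 17. An update may change any entry of the instance, so components may merge or split and the backdoor may change. After each update the structure reports the optimal value and gives access to any coordinate of one optimal solution. Building it takes almost linear time, so the theorem contains the FPT and XP results of [7] as well as the fixed-parameter tractability of the mixed case.

The solution is stored implicitly. We keep the values $x$ of the global variables, prices $\lambda$ for the global constraints, and a short list of exceptional components. Every other component takes its best response to $(x,\lambda)$. That response is decided by linear inequalities whose normals come from a bounded set. As a result, sums over all responses reduce to orthogonal range queries in dimension $O(k)$. We prove that polylogarithmically many such queries locate $x$, $\lambda$ and the exceptions.

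The general form of the parameter dependence is forced, since any instance can be built by updates. With global variables, a doubly exponential function is necessary under the Exponential Time Hypothesis [17], and polynomial dependence on $\Delta$ would imply P = NP [7].

After the preliminaries, Section 3 shows how to maintain a backdoor and a normal form. Section 4 reduces optimization to three kinds of queries. Sections 5 and 6 answer these queries for dynamic and for succinct instances.

### 1.2 Related Work

Programs with mixed backdoors generalize the 4-block programs of Hemmecke, Köppe and Weismantel [15]. The FPT algorithms [18, 20] guess the residues of the global variables, an idea of Cslovjecsek et al. [6] that was developed in [11, 21]. They then use the periodic convexity theory of Ligthart [23]. Our Lemma 13 is their outer algorithm. We also take from them the penalized slack variables, and from [20] the use of the linear relaxation to remove the dependence on $U$. Their evaluation of a single choice of global variables processes every component, and this is the step we replace.

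The Lagrangian relaxation over the integer hulls of the components and its proximity bound are due to Cslovjecsek et al. [5], who build on Eisenbrand and Weismantel [12]. We prove the variant we need. Hyperplane arrangements in the space of global variables appear in the XP algorithm of Lassota and Ligthart [21]. Our nested search follows Megiddo [24].

Dynamic parameterized algorithms are known for many graph problems [1], including MSO properties at bounded treedepth [8]. Approximate solutions to knapsack can be maintained in polylogarithmic time [9]. We know of no earlier exact sublinear update bound for ILP of bounded fracture number. On the succinct side, high-multiplicity $n$-fold programming [19] allows exponentially many *identical copies* of listed components and has no global variables.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm. For vectors $g,w$, we write $g\sqsubseteq w$ if $g_jw_j\ge0$ and $|g_j|\le|w_j|$ for all $j$.

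### 2.1 Integer Linear Programming

An instance $I$ asks for
$$\min\{c\cdot v : Av=b,\ l\le v\le u,\ v\text{ integer}\}.$$
All data are integers, except that bounds may be infinite. The *incidence graph* $G_I$ joins a variable to each constraint in which it has a nonzero coefficient. We have $\mathfrak p(I)\le k$ if some set of at most $k$ vertices can be deleted from $G_I$ so that all components have at most $k$ vertices. We have $\mathfrak p^C(I)\le k$ if this set can be chosen to consist of constraints.

A *circuit* of $A$ is a nonzero integer kernel vector with inclusion-minimal support and coprime entries. By Cramer's rule, its entries are bounded by the largest subdeterminant of $A$, counting the empty determinant as 1.

**Proposition 1** (Cook et al. [4]). *Let $A$ have $m$ columns and let $\kappa$ bound the norms of its circuits.*

*(a) Every real kernel vector $w$ is a sum of at most $m$ terms $\mu_jg_j\sqsubseteq w$ with $\mu_j>0$ and $g_j$ a circuit. Every integer kernel vector $w$ is a sum of nonzero integer kernel vectors $g\sqsubseteq w$ with $\|g\|\le m\kappa$, which we call pieces of $w$.*

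*(b) If the ILP is feasible and its linear relaxation has an optimum $v^\circ$, then the ILP has an optimum within distance $m\kappa$ of $v^\circ$.*

The usual proofs give this form in terms of circuits. For the pieces, split off $\lfloor\mu_j\rfloor$ copies of each $g_j$. For (b), decompose $v^*-v^\circ$ for an integer optimum $v^*$ and subtract $\sum_j\lfloor\mu_j\rfloor g_j$ from $v^*$.

**Proposition 2** (Steinitz lemma [13]). *Vectors in $\mathbb R^r$ of norm at most $\gamma$ with sum zero can be ordered so that all partial sums have norm at most $r\gamma$.*

### 2.2 Updates and Running Times

A dynamic instance has $N$ variables and $N$ constraints. An *update* sets one entry of $A$, $b$, $l$, $u$ or $c$. Variables and constraints are inserted and removed by filling and clearing columns and rows. We are given $k\ge2$, $\Delta\ge1$, $N\ge4$ and $U\ge1$. At all times $\mathfrak p(I)\le k$, the entries of $A$ are at most $\Delta$ in absolute value, and all other finite entries are at most $U$ in absolute value.

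A quantity is *small* if it is bounded by $(2\Delta)^{k^{O(1)}}$. Each occurrence of $f_1$ stands for a small quantity, and each occurrence of $f_2$ for one bounded by $2^{f_1}$. Except in Section 6, time counts arithmetic operations, including comparisons and rounding. All numbers will have $f_1\cdot(\log NU)^{O(1)}$ bits, so the bit complexity is larger only by a factor of the same form.

### 2.3 ILP with Structured Matrices

We fix the small constants
$$q=4k^3,\qquad \delta=(q\Delta)^q,\qquad \rho=q\delta,\qquad \gamma=q\Delta\rho,$$
$$H=(2\rho+1)^q(2\gamma+1)^k,\qquad K=\rho\,(H+1)(2k\gamma+1)^k .$$
A *brick program* is an ILP
$$\min\ c_0\cdot x+\sum_i c_i\cdot y_i\quad\text{s.t.}\quad A_0x+\sum_iB_iy_i=b_0,\quad C_ix+D_iy_i=b_i,\quad x\in X,\quad l_i\le y_i\le u_i. \tag{1}$$
It has $p\le k$ global variables $x$ and $r\le k$ global constraints. The set $X$ is a nonempty box, all bounds are finite integers, and the matrix entries are bounded by $\Delta$. Each *brick* $i$ has exactly $q$ variables, and $D_i$ has linearly independent rows (possibly none). Thus the subdeterminants of $(C_i\ D_i)$ are at most $\delta$, and pieces of kernel vectors of $D_i$ have norm at most $\rho$.

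We use four known results.

**Proposition 3** ([5]). *A brick program with $p=0$ and $n$ bricks can be solved in strongly polynomial time $f_1\cdot n^{O(1)}$.*

**Proposition 4** ([23, Observation 5 and Corollary 12]). *There is a positive integer $M\le f_2$, computable from $k$ and $\Delta$ in time $f_2$, with the following property. Let $E$ be the matrix of a brick program without its global columns. If $w$ is an integer vector and all entries of $Ew$ are divisible by $2M$, then some integer $w'\sqsubseteq w$ has $Ew'=\frac12Ew$.*

**Proposition 5** ([25], as stated in [20, Lemma 3]). *In a simplex with vertices in $2p\,\mathbb Z^p$, every integer point other than a vertex is the midpoint of two distinct integer points of the simplex.*

A function $F$ on a subset of $\mathbb Z^p$ is *discrete convic* if $F(z)\ge F(w)$ whenever $z\in w+\operatorname{cone}\{w-w':F(w')\le F(w)\}$.

**Proposition 6** ([28]). *A discrete convic function on the integer points of a Euclidean ball of radius $T\ge2$ around the origin can be minimized with $2^{O(p^2\log(p+1))}\log T$ comparisons of its values and $2^{O(p^2\log(p+1))}(\log T)^{O(1)}$ further time.*

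## 3 Maintaining a Backdoor

A smallest backdoor may change abruptly. We allow larger components and use a backdoor that can be read off from the degrees.

**Lemma 7.** *Let $\mathfrak p(I)\le k$, and let $Z$ be the set of vertices of degree at least $2k$ in $G_I$. Then $|Z|\le k$, and every component of $G_I-Z$ has at most $2k^3$ vertices. If $\mathfrak p^C(I)\le k$, then $Z$ consists of constraints.*

*Proof.* Let $Z^*$ witness the assumption. A vertex outside $Z^*$ has degree at most $(k-1)+k$, so $Z\subseteq Z^*$. A component of $G_I-Z$ is either a component of $G_I-Z^*$, or consists of vertices of $Z^*\setminus Z$ and the components of $G_I-Z^*$ adjacent to them. It therefore has at most $k+k(2k-1)k\le2k^3$ vertices. ∎

The next bound is of a well-known type (see [3, 15]). Put $Q=\delta!\,\Delta\,(1+(2N+1)q\delta)$ and $\kappa=(3kQ)^{2k+1}$. Note that $\log\kappa\le f_1\log N$.

**Lemma 8.** *The matrix of a brick program with at most $2N+1$ bricks has no circuit of norm larger than $\kappa$.*

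*Proof.* Delete the columns outside the support of a given circuit, so that the kernel is a line. In each brick choose a maximal independent set of the remaining columns of $D_i$, and call the other remaining columns of the brick *free*. The free columns give linearly independent solutions of the homogeneous local constraints with $x=0$. There are only $r$ further constraints, so at most $r+1$ columns are free.

Let $z$ consist of the at most $2k+1$ global and free variables. By Cramer's rule, on the kernel every other variable is a linear form in $z$. Its coefficients are multiples of $1/\delta!$ of absolute value at most $\delta$. Substitute these forms into all constraints and multiply by $\delta!$. The resulting system in $z$ has integer coefficients bounded by $Q$, and its kernel is a line. This line is spanned by an integer vector of norm at most $(2kQ)^{2k}$. Multiplying it by $\delta!$ and restoring the other variables gives a nonzero integer multiple of the circuit of norm at most $\kappa$. ∎

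We now pass to programs that are always feasible and have few ties. A brick program is *regular* if it satisfies two conditions.

- **(R1)** Every $x\in X$ extends to a real feasible solution, and every $x\in X\cap\mathbb Z^p$ extends to an integer one.
- **(R2)** For every integer vector $h$ with $0<\|h\|\le K$, the numbers $c_i\cdot h$ are distinct for distinct bricks $i$.

Let $I$ be an instance with $l\le u$ that obeys the bounds $N,\Delta,U$. Suppose that at most $k$ variables and at most $k$ constraints are marked as global. Suppose also that the other vertices are divided into mutually nonadjacent groups of size at most $2k^3$, with distinct labels in $\{1,\dots,2N\}$. Put
$$R=3N\kappa U,\quad R'=U+2N\Delta R,\quad W=4NUR+1,\quad S=2(2N+1)^2(2K+1)^qR'.$$
For $\theta\in\{1,2\}$ we build a brick program $I_\theta$ as follows.

1. Replace infinite bounds by $\pm\theta R$.
2. Add $s^+-s^-$ to each constraint, where $s^+,s^-\in[0,R']$ are new variables of cost $W$.
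3. Make each group, with the slack variables of its constraints, into a brick. The slack variables of the global constraints form one more brick, with label $2N+1$. Pad each brick to $q$ variables with variables fixed to 0.
4. Multiply all costs by $S$. Then add $i\omega$ to the cost vector of the brick with label $i$, where $\omega=(1,2K+1,\dots,(2K+1)^{q-1})$.

The slack variables make the rows of each $D_i$ independent. All resulting costs are bounded by $\Gamma=2SW$.

**Lemma 9.** *The programs $I_1$ and $I_2$ are regular. Let $o_\theta$ be the integer nearest to $\operatorname{opt}(I_\theta)/S$. Then $I$ is feasible if and only if $o_1\le2NUR$. In that case, $I$ is unbounded if $o_2<o_1$. Otherwise every optimal solution of $I_1$ restricts to an optimal solution of $I$, of value $o_1$.*

*Proof.* The slack variables can absorb the violation caused by any values within the bounds, which gives (R1). For $h$ as in (R2) we have $0<|\omega\cdot h|<(2K+1)^q$. Hence for labels $i\ne j$, the difference of the costs of $h$ is congruent to $(i-j)\,\omega\cdot h\not\equiv0$ modulo $S$. This gives (R2).

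The terms $i\omega$ contribute less than $S/2$ in absolute value to the objective. So an optimum of $I_\theta$ is also optimal for the costs before step 4, and has value $o_\theta$ there. Within the bounds we have $|c\cdot v|\le2NUR$. By the choice of $W$, the optimum has zero slack exactly when $I$ has a solution of norm at most $\theta R$, and this happens exactly when $o_\theta\le 2NUR$.

It remains to justify step 1. Suppose $I$ is feasible and its relaxation has an optimum. Intersecting with an orthant and taking a vertex, we find an optimum $v^\circ$ in which the variables that are neither zero nor at a finite bound have independent columns. Extend these columns to a basis of $(A\ \mathrm{Id})$. By Lemma 8, every column of $(A\ \mathrm{Id})$ is a combination of the basis with coefficients bounded by $\kappa$. Thus $\|v^\circ\|\le2N\kappa U$, and by Proposition 1(b) the instance has an optimum of norm at most $R$. In particular $o_1=o_2$.

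The same argument with $c=0$ shows that every feasible instance has a solution of norm at most $R$. If $I$ is feasible and its relaxation is unbounded, Proposition 1(a) gives a circuit of negative cost that is a recession direction. Then $I$ is unbounded, and adding this circuit to the best solution of norm at most $R$ shows that $o_2<o_1$. ∎

For a dynamic instance, the global vertices are those in $Z$, and the groups are the components of $G_I-Z$, each labelled by its least vertex. We reserve $r=k$ positions for global constraints and $p=k$ positions for global variables. If $\mathfrak p^C(I)\le k$ is promised, we take $p=0$. A vertex keeps its position while it stays in $Z$. An unused position holds the constraint $0=0$ or a variable fixed to 0, which does not affect Lemma 9. Variables with $l_j>u_j$ are treated as fixed to 0. We count them and report infeasibility while any exist.

**Lemma 10.** *Apart from changing $A_0,b_0,c_0$ and $X$, an update causes $O(k)$ deletions and insertions of bricks in $I_\theta$. They can be found in time $f_1\log N$.*

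*Proof.* An update concerns one vertex or the two ends of one edge, and only these can enter or leave $Z$. A vertex that does so has degree at most $2k$ before and after. A brick changes only if its component contains a concerned vertex or a neighbour of a vertex that enters or leaves $Z$. There are $O(k)$ such components. With adjacency lists stored in balanced search trees, we find them by graph search in $G_I-Z$. ∎

## 4 Solving Regular Programs by Queries

In this section we fix a regular program with costs bounded by $\Gamma$. For $x\in X\cap\mathbb Z^p$, let $\Phi(x)$ be its optimal value when the global variables equal $x$.

### 4.1 Candidates and Tests

For $x\in X$ and $\lambda\in\mathbb R^r$, put
$$P_i(x)=\{y\in\mathbb R^q:D_iy=b_i-C_ix,\ l_i\le y\le u_i\},\qquad Y_i(x)=P_i(x)\cap\mathbb Z^q,\qquad c_i(\lambda)=c_i-B_i^{\mathsf T}\lambda .$$
The Lagrangian of the linear relaxation is
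$$L^{\mathbb R}(x,\lambda)=c_0\cdot x+\lambda\cdot(b_0-A_0x)+\sum_i\min_{y\in P_i(x)}c_i(\lambda)\cdot y .$$
For integer $x$ we define $L^{\mathbb Z}(x,\lambda)$ in the same way with $Y_i(x)$ in place of $P_i(x)$. Both functions are concave and piecewise affine in $\lambda$, and $L^{\mathbb R}$ is convex and piecewise affine in $x$.

Let $\mathcal G_i$ be the set of integer kernel vectors $g$ of $D_i$ with $0<\|g\|\le\rho$. A *candidate* $\sigma$ for brick $i$ consists of a column basis of $D_i$ and, for each nonbasic variable $j$, a value $l_{ij}+o$ or $u_{ij}-o$ with $o\in\{0,\dots,\rho\}$. Solving the local constraints for the basic variables gives an affine map $x\mapsto y^\sigma(x)$. We order the candidates lexicographically by these choices.

The *tests* of brick $i$ are the following comparisons, each with outcome $<$, $=$ or $>$:

- $y^\sigma_j(x)$ against $l_{ij}+o$ and against $u_{ij}+o$, for all $\sigma$, all $j$ and all integers $|o|\le K$;
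- $(B_ig)\cdot\lambda$ against $c_i\cdot g$, for all $g\in\mathcal G_i$.

A brick has a small number of candidates and tests. We multiply each test of the first kind by the absolute determinant of its basis. Every test then compares $a\cdot x$ or $a\cdot\lambda$ with an integer *threshold*, and its *normal* $a$ is an integer vector with $\|a\|\le\gamma$. In particular, the number of possible normals is small, however many bricks there are.

**Lemma 11.** *Let $x\in X$ and $\lambda\in\mathbb R^r$. In statements about $Y_i$ and $L^{\mathbb Z}$, let $x$ be integer.*

*(a) Some candidate minimizes $c_i(\lambda)\cdot y$ over $P_i(x)$. For a given brick, the outcomes of its tests determine which candidates do so.*

*(b) Some candidate minimizes $c_i(\lambda)\cdot y$ over $Y_i(x)$. For a given brick, the outcomes of its tests and the set of candidates that are integral at $x$ determine which candidates do so. This set depends only on $x$ modulo $\delta!$.*

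*(c) Both $L^{\mathbb R}(x,\cdot)$ and $L^{\mathbb Z}(x,\cdot)$ attain their maximum over $\mathbb R^r$ in the box $\Lambda=\{\lambda:\|\lambda\|\le(k\gamma)^k\Gamma\}$.*

*Proof.* Every vertex of $P_i(x)$ is the value of a candidate. By (R1) and Proposition 1(b), some integer minimizer lies within distance $\rho$ of an optimal vertex, so it is also the value of a candidate.

The tests decide whether $y=y^\sigma(x)$ respects the bounds. By Proposition 1(a), such a $y$ fails to be optimal over $P_i(x)$ exactly when some $g\in\mathcal G_i$ has $c_i(\lambda)\cdot g<0$ and $y+\varepsilon g$ respects the bounds for some $\varepsilon>0$. For integral $y$ and the set $Y_i(x)$, the same holds with $\varepsilon=1$. The tests decide both conditions. All denominators in $y^\sigma$ divide $\delta!$. This proves (a) and (b).

For (c), both functions are bounded above by (R1) and weak duality. By (a), (b) and continuity, they are affine on each closed cell of the arrangement formed by the tests on $\lambda$ and the coordinate hyperplanes. The cells contain no lines, so the maximum is attained at a vertex. The thresholds are at most $q\rho\Gamma\le\gamma\Gamma$ in absolute value, and Cramer's rule places all vertices in $\Lambda$. ∎

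For integer $x\in X$, let $y_i(x,\lambda)$ be the value of the first candidate that minimizes $c_i(\lambda)\cdot y$ over $Y_i(x)$. It can be computed from the data of the brick in time $f_1$.

A *move* is a pair $(h,e)\in\mathbb Z^q\times\mathbb Z^r$ with $0<\|h\|\le K$ and $\|e\|\le q\Delta K$. The number of moves is small. Brick $i$ *supports* the move if $D_ih=0$ and $B_ih=e$, and its *price* is then $c_i\cdot h$. The brick *offers* the move at $(x,\lambda)$ if, in addition, $y_i(x,\lambda)+h$ respects its bounds. Once the candidate is known, the tests decide this as well.

We will access the bricks through three queries.

- **(Q1)** Given $(x,\lambda)$, return $\sum_ic_i\cdot y_i(x,\lambda)$ and $\sum_iB_iy_i(x,\lambda)$.
- **(Q2)** Given $(x,\lambda)$, a move and a number $j$, return the brick with the $j$-th lowest price among those offering the move, if there is one.
- **(Q3)** Given a move and a number $\tau$, return the brick that supports the move at price $\tau$, if there is one.

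The answers to (Q2) and (Q3) are unique by (R2).

### 4.2 Fixed Global Variables

The next lemma closes the duality gap of $L^{\mathbb Z}$ while inspecting only a small number of bricks.

**Lemma 12.** *Let $x\in X\cap\mathbb Z^p$, and let $\lambda$ maximize $L^{\mathbb Z}(x,\cdot)$. With $f_1$ queries and $f_1$ further time we can compute $\Phi(x)$, a small set $J$ of bricks, and vectors $(y_i)_{i\in J}$ which, together with $y_i=y_i(x,\lambda)$ for $i\notin J$, form an optimal solution for this $x$.*

*Proof.* Call brick $i$ *tied* if $c_i(\lambda)\cdot g=0$ for some $g\in\mathcal G_i$. Such a brick supports a move $(g,e)$ with $\|g\|\le\rho$ and $\|e\|\le\gamma$ at price $e\cdot\lambda$. By (R2) there are at most $H$ tied bricks, and (Q3) finds them all. Let $J$ consist of the tied bricks and, for each move, the $K+H$ cheapest bricks offering it at $(x,\lambda)$, or all such bricks if there are fewer. We find these with (Q2).

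Let $b'=b_0-A_0x$, and let $F_i$ be the set of minimizers of $c_i(\lambda)\cdot y$ over $Y_i(x)$. If $y\in F_i$ and $y'\in Y_i(x)$, then each piece $g$ of $y'-y$ has $y+g\in Y_i(x)$, and so
$$c_i(\lambda)\cdot g\ge0. \tag{2}$$
If also $y'\in F_i$, equality holds for all pieces. Hence an untied brick has $F_i=\{y_i(x,\lambda)\}$.

*Claim 1. There are $y_i^\circ\in F_i$ with $\|\sum_iB_iy^\circ_i-b'\|\le H\gamma$.*

Apply linear programming duality to the relaxation in which $y_i$ ranges over $\operatorname{conv}Y_i(x)$. Since $\lambda$ is dual optimal, there are $\bar y_i\in\operatorname{conv}F_i$ with $\sum_iB_i\bar y_i=b'$. For untied bricks take $y^\circ_i=\bar y_i$.

For a tied brick, choose a probability distribution on $F_i$ with mean $\bar y_i$ that minimizes the expected squared Euclidean norm. Suppose that two points $y,y'$ of its support differ by more than $\rho$ in coordinate $j$. Take a piece $g$ of $y'-y$ with $g_j\neq0$, and put $g'=y'-y-g$. Then $g\cdot g'>0$. The points $y+g$ and $y'-g$ lie in $Y_i(x)$ and have the same sum as $y$ and $y'$, so both lie in $F_i$. The sum of their squared norms is smaller by $2g\cdot g'$. Shifting some probability to them contradicts the choice of the distribution.

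So any point $y_i^\circ$ of the support is within distance $\rho$ of $\bar y_i$. Each tied brick then contributes an error of at most $q\Delta\rho=\gamma$, which proves the claim.

Let $y^*$ be an optimal solution for $x$ that is closest to $y^\circ$ in the $\ell_1$-norm.

*Claim 2. The vectors $y^*$ and $y^\circ$ differ in at most $K$ bricks, and $\|y^*-y^\circ\|\le K$.*

Split each $y^*_i-y^\circ_i$ into pieces, and call $B_ig$ the *effect* of a piece $g$ in brick $i$. No nonempty collection of pieces has total effect zero. Otherwise its total cost would be nonnegative by (2), and subtracting it from $y^*$ would give an optimal solution closer to $y^\circ$.

The effects have norm at most $\gamma$. By Claim 1 we can add $H$ auxiliary integer vectors of norm at most $\gamma$ to make their sum zero. Order all these vectors as in Proposition 2. The partial sums take at most $(2k\gamma+1)^k$ values. If there were more than $(H+1)(2k\gamma+1)^k=K/\rho$ pieces, some value would occur $H+2$ times. This would give $H+1$ disjoint nonempty segments with sum zero, and one of them would contain no auxiliary vector. Hence there are at most $K/\rho$ pieces, which proves the claim.

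*Claim 3. We have $y^*_i=y_i(x,\lambda)$ for all $i\notin J$.*

Such a brick is untied, so $y_i^\circ=y_i(x,\lambda)$. Suppose $h=y^*_i-y^\circ_i\ne0$. By Claim 2, the pair $(h,B_ih)$ is a move, and brick $i$ offers it. Since $i\notin J$, there are $K+H$ bricks offering it at a lower price. At most $H$ of them are tied, and at most $K-1$ of them differ between $y^*$ and $y^\circ$. So one of them, say $j$, has $y^*_j=y_j(x,\lambda)$. Subtracting $h$ from $y^*_i$ and adding it to $y^*_j$ preserves feasibility and lowers the cost. This contradiction proves the claim.

We may therefore fix $y_i=y_i(x,\lambda)$ outside $J$. The total cost of these bricks and their contribution to the global constraints are obtained from (Q1) by subtracting the terms for $J$. What remains is a brick program with $|J|$ bricks and no global variables, which we solve by Proposition 3. ∎

### 4.3 Optimizing the Global Variables

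The following lemma is the method of [18, 20, 23]. We include its proof because our $\Phi$ is defined only on a box.

**Lemma 13.** *Suppose we are given $x^\circ\in\mathbb Q^p$ and $T\ge2$ such that some minimizer of $\Phi$ lies within distance $T$ of $x^\circ$. Then a minimizer can be found with $f_2\log T$ evaluations of $\Phi$ and $f_2(\log T)^{O(1)}$ further time.*

*Proof.* We may assume $p\ge1$. Let $x$ and $w$ be integer vectors with $x\pm Mw\in X$, and let $y^\pm$ be optimal for $x\pm Mw$. Apply Proposition 4 to $y^+-y^-$, obtaining $w'$. Both $y^-+w'$ and $y^+-w'$ are feasible for $x$, so
$$2\Phi(x)\le\Phi(x-Mw)+\Phi(x+Mw). \tag{3}$$

It follows that Jensen's inequality holds for $\Phi$ among the points of $X$ in one class $a+2pM\mathbb Z^p$. Indeed, by Carathéodory's argument it suffices to consider combinations of affinely independent points. Subtract from $\Phi$ an affine function that agrees with it on these points. Maximize the difference over the points of $a+M\mathbb Z^p$ in their convex hull, and take an extreme point of the set of maximizers. By (3) and Proposition 5, it is a vertex of the simplex, where the difference is zero.

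For each of the $(2pM)^p$ classes choose its representative $a$ within distance $2pM$ of $x^\circ$. For $w\in\mathbb Z^p$ and $x=a+2pMw$, let $F(w)=(0,\Phi(x))$ if $x\in X$, and $F(w)=(\operatorname{dist}(x,X),0)$ otherwise. We compare these pairs lexicographically.

The function $F$ is discrete convic. Otherwise some $w$ is a convex combination, with positive weights, of a point $z$ with $F(z)<F(w)$ and points $w'$ with $F(w')\le F(w)$. The distance is convex, so $z$ and $w$ have the same first component, which must then be zero. All the points thus correspond to points of $X$, and Jensen's inequality is violated.

We apply Proposition 6 with radius $p(T+1)$ in each class and keep the best point found. ∎

## 5 Dynamic ILP

### 5.1 The Algorithm

The response of a brick depends on many tests. Using one range-tree coordinate for each test would put their number, and hence $\Delta$, in the exponent of $\log N$. We avoid this by expanding into products of few tests. The existence of such expansions goes back to Varchenko and Gelfand [27]; see also Smolensky [26].

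Fix $d\le2k+1$ and a small set $\mathcal A\subseteq\mathbb Z^d$. A *step function* on $\mathbb R^d$ is given by a small list of inequalities $a_j\cdot z\le\tau_j$ with $a_j\in\mathcal A$, together with a rule that computes an integer vector from their truth values in time $f_1$.

**Lemma 14.** *A collection of $O(N)$ step functions can be stored so that inserting a function, deleting a function, and evaluating their sum at a given point each take worst-case time $f_1(\log N)^{O(k)}$.*

*Proof.* Consider one function with $m$ inequalities. Let $\mathcal S\subseteq\{0,1\}^m$ be the set of truth patterns $s=(s_1,\dots,s_m)$ that occur. We list it in time $(m+1)^{O(d)}$ by constructing the hyperplane arrangement. Say that $\mathcal S$ *shatters* a set of coordinates if all patterns occur on that set.

No set of $d+1$ coordinates is shattered. To see this, take a nontrivial dependence $\sum_j\mu_ja_j=0$ among their normals. A point that satisfies exactly the inequalities with $\mu_j>0$ gives $\sum_j\mu_j\tau_j\ge0$. A point that satisfies exactly the others gives $\sum_j\mu_j\tau_j\le0$. At least one of the two conclusions is strict, so the two patterns cannot both occur.

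Next we show, by induction on $m$, that if no set of more than $d$ coordinates is shattered, then every integer-valued function $F$ on $\mathcal S$ is an integer polynomial of degree at most $d$. This is clear for $m=0$. Let $\mathcal S'$ be the projection of $\mathcal S$ to the first $m-1$ coordinates, and let $\mathcal S''$ consist of the patterns in $\mathcal S'$ with both extensions in $\mathcal S$. If $\mathcal S''$ shatters a set, then $\mathcal S$ shatters that set together with coordinate $m$. So on $\mathcal S''$ the function $F(\cdot,1)-F(\cdot,0)$ equals a polynomial $F_1$ of degree at most $d-1$, where we take $F_1=0$ if $\mathcal S''$ is empty. Now $F-s_mF_1$ is a well-defined function on $\mathcal S'$, and induction applies to it.

Since $|\mathcal S'|+|\mathcal S''|=|\mathcal S|$, this recursion produces at most $|\mathcal S|$ monomials. It computes their coefficients with a number of additions and subtractions polynomial in $m$ and $|\mathcal S|$. Vector values are handled coordinatewise.

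A monomial of degree $j\le d$ is the indicator of $a_1\cdot z\le\tau_1,\dots,a_j\cdot z\le\tau_j$ for some tuple of normals. For each tuple in $\mathcal A^j$ we keep a dynamic range tree [29]. The monomial is stored in it as the point $(\tau_1,\dots,\tau_j)$, weighted by its coefficient. For $j=0$ we keep a single sum. To evaluate at $z$, we add up, over all tuples, the weight of the stored points that dominate $(a_1\cdot z,\dots,a_j\cdot z)$. There is a small number of trees, and each operation on one takes worst-case time $(\log(f_1N))^{O(d)}\le f_1(\log N)^{O(k)}$. ∎

From now on, let $f=f_1$ if $p=0$, and $f=f_2$ otherwise.

**Lemma 15.** *A regular program with $O(N)$ bricks can be stored so that a brick is inserted or deleted in time $f(\log N)^{O(k)}$, and the following take time $f_1(\log N)^{O(k)}$: answering (Q1)–(Q3), evaluating $L^{\mathbb R}$ or $L^{\mathbb Z}$, and accessing, by rank or by value, the distinct thresholds of tests with a given normal.*

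*Proof.* For each normal we keep its thresholds, with multiplicities, in a balanced search tree. For each move we keep the supporting bricks in a balanced search tree ordered by price. This gives threshold access and (Q3).

By Lemma 11, each brick defines the following step functions, where a test is expressed by two inequalities and the value is zero if no candidate qualifies.

1. As a function of $(x,\lambda)$: the coefficient list of the polynomial $\delta!\,c_i(\lambda)\cdot y^\sigma(x)$, where $\sigma$ is the first optimal candidate over $P_i(x)$.
2. For each residue of $x$ modulo $\delta!$, as a function of $(x,\lambda)$: the coefficient lists of $\delta!\,c_i\cdot y^\sigma(x)$ and $\delta!\,B_iy^\sigma(x)$, where $\sigma$ is the first optimal candidate over $Y_i(x)$.
3. For each residue and each move $(h,e)$, as a function of $(x,\lambda,\tau)$: the indicator that the brick offers the move and that $c_i\cdot h\le\tau$.

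We store their sums over the bricks by Lemma 14. There are $(\delta!)^p\le f$ residues, and a query uses only one of them. Evaluating the summed polynomials of the first kind gives $L^{\mathbb R}$. The second kind gives (Q1) and hence $L^{\mathbb Z}$. For (Q2) we run a binary search over the prices in the tree of the move, using the counts of the third kind. ∎

It remains to find the multipliers needed in Lemma 12 and the starting point needed in Lemma 13.

**Lemma 16.** *With the structure of Lemma 15 we can compute*

*(a) a maximizer of $L^{\mathbb Z}(x,\cdot)$ for a given $x\in X\cap\mathbb Z^p$, in time $f_1(\log N)^{O(k)}$;*

*(b) the global part of an optimal solution of the linear relaxation, in time $f_2(\log N)^{O(k)}$.*

*Proof.* Let $(L,X_0)$ be $(L^{\mathbb Z},\{x\})$ in case (a) and $(L^{\mathbb R},X)$ in case (b). For nonempty polytopes $X'\subseteq X_0$ and $\Lambda'\subseteq\Lambda$, the minimax theorem lets us define
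$$\operatorname{val}(X',\Lambda')=\min_{x\in X'}\max_{\lambda\in\Lambda'}L(x,\lambda)=\max_{\lambda\in\Lambda'}\min_{x\in X'}L(x,\lambda).$$
We compute this value by recursion on $\dim X'+\dim\Lambda'$. A hyperplane *crosses* a polytope if the polytope has points strictly on both sides of it.

*Shrinking the polytopes.* Go through the possible normals $a$ of tests on $\lambda$. Let $\tau_1<\dots<\tau_m$ be the thresholds for $a$ whose hyperplanes cross the current $\Lambda'$, and skip $a$ if there are none. The function
$$\psi(\tau)=\operatorname{val}\bigl(X',\Lambda'\cap\{a\cdot\lambda=\tau\}\bigr)$$
is concave. Binary search, comparing consecutive thresholds, finds an index $j$ maximizing $\psi(\tau_j)$ with $f_1\log N$ recursive calls of smaller dimension. Put $\tau_0=-\infty$ and $\tau_{m+1}=\infty$. By concavity, $\psi$ has a maximizer strictly between $\tau_{j-1}$ and $\tau_{j+1}$. We intersect $\Lambda'$ with the slab $\tau_{j-1}\le a\cdot\lambda\le\tau_{j+1}$, which preserves the value.

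After all these normals, we treat the normals of tests on $x$ in the same way, with a convex $\psi$ that we minimize.

*The remaining game.* For each normal, at most one test hyperplane now crosses $X'$ or $\Lambda'$. These hyperplanes cut the two polytopes into a small number of cells. Let $V_X$ and $V_\Lambda$ be the sets of vertices of the cells. The outcomes of the tests are constant on the relative interior of a cell. By Lemma 11 and continuity, $L$ is therefore affine on each cell whenever its other argument is fixed.

Solve the matrix game with entries $L(\xi,\eta)$ for $\xi\in V_X$ and $\eta\in V_\Lambda$. Let $v$ be its value, and let $\bar x$ and $\bar\lambda$ be the means of optimal mixed strategies. By convexity, $L(\bar x,\eta)\le v$ for all $\eta\in V_\Lambda$. Since $L(\bar x,\cdot)$ is affine on cells, this extends to all of $\Lambda'$. Symmetrically, $L(\cdot,\bar\lambda)\ge v$ on $X'$. Hence $v=\operatorname{val}(X',\Lambda')$.

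*The output.* Consider the outermost call, on $(X_0,\Lambda)$. In case (a), the point $\bar\lambda$ maximizes $L^{\mathbb Z}(x,\cdot)$ over $\Lambda$, and so over $\mathbb R^r$ by Lemma 11(c).

In case (b) we must check that $\bar x$ is optimal against all of $\Lambda$, and not only against the final $\Lambda'$. Some maximizer $\lambda^*$ of $\min_{x\in X}L(x,\cdot)$ over $\Lambda$ lies strictly inside all the chosen slabs. This follows by induction over the slabs. Take a maximizer strictly inside the earlier slabs, and a maximizer in the earlier slabs that is strictly inside the new one. A proper convex combination close enough to the second is strictly inside all of them.

Now $L(\bar x,\lambda)\le v\le L(\bar x,\lambda^*)$ for all $\lambda\in\Lambda'$. So $\lambda^*$ is a local maximizer of the concave function $L(\bar x,\cdot)$ on $\Lambda$, with value $v$, and thus a global one. By Lemma 11(c) and duality, $\max_{\lambda\in\Lambda}L^{\mathbb R}(x,\lambda)$ is the optimum of the relaxation with $x$ fixed. Hence $\bar x$ is as required.

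*The running time.* The recursion has depth at most $2k$, so there are $f_1(\log N)^{2k}$ calls. Each polytope lies in dimension at most $k$ and has a small number of defining inequalities, so its vertices can be listed in time $f_1$. A matrix game is solved in time $f_2$ by trying all bases of its linear program. In case (a) it has a single row, and we take the largest entry. Recursive calls pass back only values for comparison, so the lengths of the numbers do not accumulate. ∎

We can now prove our main result.

**Theorem 17.** *There is a deterministic data structure for ILP instances $I$ with $N$ variables and constraints, $\mathfrak p(I)\le k$ and matrix entries bounded by $\Delta$, with the following guarantees.*

1. *It is built in time $f_2\cdot N(\log N)^{O(k)}$.*
2. *It processes an update in worst-case time $f_2\cdot(\log N)^{O(k)}$.*
3. *After construction and after every update, it reports that $I$ is infeasible, reports that $I$ is unbounded, or returns the optimal value. In the last case it fixes one optimal solution and returns any requested coordinate of it in time $f_1\log N$.*

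*If $\mathfrak p^C(I)\le k$ at all times, then $f_2$ can be replaced by $f_1=(2\Delta)^{k^{O(1)}}$.*

*Proof.* We store $I_1$ and $I_2$ by Lemma 15. The construction inserts $O(N)$ bricks, and by Lemma 10 an update inserts and deletes $O(k)$ bricks. By Lemma 9 it remains to solve both programs afterwards.

If $p>0$, we compute $x^\circ$ by Lemma 16(b). By Lemma 8 and Proposition 1(b), a minimizer of $\Phi$ lies within distance $T=(k+(2N+1)q)\kappa$ of $x^\circ$. Since $\log T\le f_1\log N$, Lemma 13 finds a minimizer $x^*$ with $f_2\log N$ evaluations of $\Phi$. Each evaluation takes time $f_1(\log N)^{O(k)}$ by Lemmas 16(a), 12 and 15. If $p=0$, a single evaluation suffices, and no step with a factor $f_2$ is executed.

For $I_1$ we keep $x^*$, its multiplier $\lambda^*$, and the set $J$ with its vectors from Lemma 12. To report a variable, we look up its global position or its brick $i$. We return the stored value if the variable is global or $i\in J$, and we compute $y_i(x^*,\lambda^*)$ otherwise. ∎

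For every $\varepsilon>0$, the factor $(\log N)^{O(k)}$ is at most $N^\varepsilon$ times a function of $k$ and $\varepsilon$. So the construction is itself a fixed-parameter algorithm. For constraint backdoors and fixed $k$, it is polynomial as soon as the matrix is written in unary.

### 5.2 Lower Bounds

The *primal graph* of a matrix joins two variables if they share a constraint, and the *dual graph* joins two constraints if they share a variable. The static results for variable and constraint backdoors extend to bounded treedepth of these graphs [10]. We show that Theorem 17 is unlikely to extend in this way.

In the OMv problem we are given a Boolean $m\times m$ matrix and then $m$ Boolean vectors, and we must output each Boolean product before seeing the next vector. The OMv conjecture states that total time $O(m^{3-\varepsilon})$ is impossible for every $\varepsilon>0$. It implies the same statement with polynomial preprocessing of the matrix [16].

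**Theorem 18.** *Assume the OMv conjecture and let $\varepsilon>0$. No data structure with polynomial preprocessing maintains the optimal value of an ILP in amortized time $O(N^{1/2-\varepsilon})$ per update. This holds even if the matrix has entries in $\{-1,0,1\}$, never changes, and has (a) primal treedepth at most 4, or (b) dual treedepth at most 2.*

*Proof.* Let $\mathcal E$ be the set of positions of ones in the OMv matrix. For $x\in\mathbb Z$ and $z\in\{0,1\}^m$ put
$$F(x,z)=\sum_{(i,j)\in\mathcal E}\max(0,\,x+z_j-2i).$$
On the integers, the second difference of $\max(0,\cdot)$ is 1 at zero and 0 elsewhere. Hence
$$F(2i,z)-2F(2i-1,z)+F(2i-2,z)=|\{j:(i,j)\in\mathcal E,\ z_j=1\}|.$$
The product with $z$ is therefore determined by $O(m)$ values of $F(\cdot,z)$.

For (a), minimize $\sum y_{ij}$ subject to $y_{ij}-s_{ij}-x-z_j=-2i$ and $y_{ij},s_{ij}\ge0$ for $(i,j)\in\mathcal E$. The variables $x$ and $z_j$ are fixed through their bounds, and the optimum is $F(x,z)$. Deleting $x$, and then $z_j$ in each component, leaves components with two variables.

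For (b), take variables $w_{ij}\in\{0,1\}$ for $(i,j)\in\mathcal E$ and the constraints $t_j=\sum_iw_{ij}$ and $t=\sum_jt_j$. Minimize $\sum 2i\,w_{ij}-\sum_jz_jt_j-xt$, where $x$ and $z_j$ are now cost coefficients. The optimum is $-F(x,z)$, and the dual graph is a star.

In both cases $N=O(m^2)$, and all $m$ products are obtained with $O(m^2)$ updates. The total time would be $O(m^{3-2\varepsilon})$. ∎

The use of range searching in Theorem 17 is also unavoidable, in the following sense.

**Proposition 19.** *Suppose the optimal value can be maintained in time $t(k,N)$ per update for $\Delta=1$. Then at most $n$ points of $\mathbb Z^d$ can be maintained under insertions, deletions and dominance counting queries in time $O(d)\cdot t(2d+1,O(dn))$ per operation.*

*Proof.* Use $d$ global variables $x$, fixed through their bounds, and $n$ components with constraints $y_i+x_j-s_{ij}=a_{ij}$ for $j\le d$, where $y_i,s_{ij}\ge0$. To store a point, set $a_i$ to its coordinates and give $y_i$ cost 1. All other costs are 0. The optimum is
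$$F(x)=\sum_i\max(0,\,a_{i1}-x_1,\dots,a_{id}-x_d),$$
summed over the stored points. Then $F(x)-F(x+\mathbf 1)$ counts the stored points that do not satisfy $a_i\le x$. ∎

An exponent $o(k)$ in Theorem 17 would thus give dynamic $d$-dimensional dominance counting in time $(\log n)^{o(d)}$, which to our knowledge is not known.

## 6 Succinct ILP

Section 4 never lists the bricks, so it also applies when there are too many to list. A *succinct instance of dimension $d$* is a program of the form (1) in which all blocks have at most $k$ rows and $k$ columns, with entries bounded by $\Delta$. Here bounds may be infinite and the $D_i$ are arbitrary.

The bricks are given by a list of *families*. A family consists of matrices $B,C,D$ and a rational polytope in $\mathbb R^d$. It has one brick for each integer point $t$ of the polytope. The right-hand side, costs and finite bounds of that brick are affine functions of $t$ with integer coefficients. We write $|I|$ for the binary length of this description.

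An example is a two-stage stochastic program whose demand is uniform over the integer points of a huge box, with a few constraints on expected resource use.

**Theorem 20.** *For every fixed $d$, a succinct instance $I$ of dimension $d$ can be solved with $f_2\cdot|I|^{O(1)}$ bit operations. The algorithm reports infeasibility or unboundedness, or returns the optimal value and a description of an optimal solution from which any coordinate can be computed in time $f_1\cdot|I|^{O(1)}$. Without global variables, the running time is polynomial in $|I|+\Delta$ for fixed $k$.*

*Proof.* Lenstra's algorithm [22] detects whether some brick has a lower bound above its upper bound. Assume that none does, and that $X$ is nonempty. Enclose all polytopes in one box, and label each brick by the mixed-radix number formed from its family and its point $t$. Within a family the label is affine in $t$. Choose $N$ and $U$, of polynomial bit length, large enough for the labels and the expanded instance. The programs $I_1$ and $I_2$ are then again given by families with affine data. By Lemma 9 it suffices to solve them.

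*Answering the queries.* Fix $(x,\lambda)$ and a family. Its bricks have the same list of candidates and tests, and the thresholds are affine in $t$. So the tests divide the polytope into a small number of regions with constant outcomes. Whether a candidate is integral depends only on $t$ modulo the product of the absolute basis determinants of $D$. This modulus is at most $\delta^{2^q}$, which is at most $f_2$ and is polynomial in $\Delta$ for fixed $k$.

On each region and residue class, $y_i(x,\lambda)$ is given by one candidate. The summands in (Q1) are therefore polynomials of degree at most two in $t$. We parametrize the residue class by $\mathbb Z^d$, make strict inequalities non-strict by clearing denominators, and translate the region into the positive orthant. The sum of a monomial $t_at_b$ is then the number of integer points $(t,s,s')$ with $t$ in the region, $1\le s\le t_a$ and $1\le s'\le t_b$. Monomials of lower degree are similar. Barvinok's algorithm [2] counts the integer points of a rational polytope of fixed dimension in polynomial time, so this answers (Q1).

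Prices are affine in $t$, so (Q3) is an integer program in dimension $d$ for each family. The bricks that offer a move at price at most $\tau$ are counted as above. A binary search over the integers $|\tau|\le qK\Gamma$, followed by (Q3), answers (Q2).

*Optimizing.* For fixed $x$, the set $\{(\lambda,\xi):\xi\le L^{\mathbb Z}(x,\lambda)\}$ is a polyhedron with one defining inequality for each choice of $y_i\in Y_i(x)$. These inequalities have bit length $f_1|I|^{O(1)}$, and (Q1) returns a most violated one. By the equivalence of separation and optimization [14, Theorem 6.4.9], we obtain an exact maximizer of $L^{\mathbb Z}(x,\cdot)$ with $f_1|I|^{O(1)}$ queries. Lemma 12 then evaluates $\Phi(x)$.

Finally we apply Lemma 13 with $x^\circ=0$ and $T=2R$. This last step is not needed if $p=0$. The solution is described by $x^*$, $\lambda^*$ and the vectors on $J$, as in Theorem 17. ∎

## 7 Concluding Notes

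For programs of bounded fracture number, the components have to be read once, or described by a rule. After that, exact optimization takes time polylogarithmic in their number. By Theorem 18, this property separates fracture number from primal and dual treedepth under the OMv conjecture, although all three parameters give nearly linear static algorithms.

Our results concern linear objectives and matrices in which all entries are bounded. The static algorithm of [20] also handles separable convex objectives and large entries in the global columns, and we do not know the best update time for large entries. We have not optimized the polynomial $k^{O(1)}$ in $f_1$ and $f_2$, which is larger than in the best static algorithms. It would also be interesting to know whether bounded treedepth admits any update time of the form $N^{1-\varepsilon}$.
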